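\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\Exp}{E}

\title{When trust based on past performance makes biased crowds wise:\\
a sharp window for every strongly connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
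We study DeGroot learners who discuss a sequence of topics, see the truth after each one, and shift their trust toward neighbors who have been accurate. Eger (2013) found that such a crowd can stay far from the truth when some members are biased and neighbors are judged by their initial or limiting beliefs. We let them be judged by their belief \emph{averaged over the discussion}. The average has mean horizon $\tau$, and trust is a logit function of past mean squared errors with selectivity $\beta$. We assume that initial beliefs lie within distance $1$ of the truth, and that the network $G$ is strongly connected and allows self-trust. Biases and correlations are arbitrary.

Let $\tau\to\infty$. On every sequence of topics, the consensus becomes as accurate in the long run as the best fixed convex combination of all initial beliefs, provided that $\beta/\tau\to\infty$ and that $\beta$ stays a constant factor below $(2/\theta)\,\tau\log\tau$. Here $\theta$ is an explicit invariant of $G$. In the worst case over sequences of topics, both limits are sharp on every network, and above the upper one the crowd can split into echo chambers. A variant of the rule needs no parameters and matches the best combination exactly in the long run. For average beliefs, the guarantees also hold within any strongly connected group when all other agents announce arbitrary beliefs obeying the same bound.
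\end{abstract}

\section{Introduction}\label{sec:intro}

A crowd can estimate a quantity better than its members do, as Galton (1907) \cite{Galton} observed. Golub and Jackson (2010) \cite{GJ} showed that this survives na\"ive communication. If agents repeatedly average their neighbors' beliefs, as in DeGroot (1974) \cite{DeGroot}, then a large society learns the truth, provided that initial beliefs are independent and unbiased and that nobody retains much influence. Yet people make systematic errors, they make them together, and some people are heard much more than others.

People also have experience. They discuss many topics, learn how things turned out, and revise whom they trust. Eger (2013) \cite{Eger} built this into the DeGroot model and asked whether it lets a biased crowd aggregate its information. His answer was largely negative, both when agents are judged by their initial beliefs and when they are judged by their limiting beliefs. The obstacle is easy to see. Accuracy before the discussion measures how good an agent is alone, which differs from what she adds to the group. Accuracy after the discussion is the same for everybody.

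We show that accuracy is nevertheless enough. We keep DeGroot updating, and we keep closeness to truth as the only ground for trust. The belief that is compared with the truth is now an agent's \emph{average belief} over the discussion, a possibility that Eger mentions in a footnote and does not analyze. The average has geometric weights with mean horizon $\tau$. An agent's \emph{record} is the mean squared error of her average beliefs on past topics, and trust in a neighbor is proportional to $\exp(-\beta\cdot\text{record})$. Nobody needs to know the network, the biases or the correlations, and nobody is rewarded for being different.

We measure the crowd against the best fixed convex combination of all initial beliefs, chosen in hindsight. This combination cancels opposite biases and discounts correlated sources. Assuming that initial errors are at most $1$ in absolute value and that agents may trust themselves, we prove the following.

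\begin{itemize}
\item \emph{A sharp window} (Theorem \ref{thm:window}). Fix a strongly connected network and let $\tau\to\infty$. The consensus matches the benchmark in the long run, on every sequence of topics, if
\[
\frac{\beta}{\tau}\to\infty\qquad\text{and}\qquad \limsup\frac{\theta\beta}{\tau\log\tau}<2,
\]
where $\theta$ is the \emph{echo index} of the network (Definition \ref{def:theta}). It fails on some sequence of topics if $\beta/\tau$ stays bounded, or if the second ratio has lower limit above $2$. Hence the rule succeeds on all strongly connected networks exactly when $\tau\ll\beta\ll\tau\log\tau$.

\item \emph{The principle behind it} (Theorem \ref{thm:general}). The logit form is inessential. It suffices that each agent does nearly as well as her best single neighbor, and keeps some trust in neighbors whose records are nearly the best. These local conditions hold the error of average beliefs in any strongly connected group close to that of the group's best combination, whatever bounded beliefs the other agents announce.

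\item \emph{Wisdom whenever averaging can achieve it} (Theorem \ref{thm:fast} and Corollary \ref{cor:iid}). One rule without parameters has zero long-run excess error on every strongly connected network. With i.i.d.\ topics, a growing society that follows it is wise if and only if some convex combination of its initial beliefs is. For independent agents it is enough that the \emph{number} of unbiased agents grows, however small their share.

\item \emph{The order of averaging matters} (Proposition \ref{prop:monotone}). On the complete network, every common trust rule that favors agents who were closer to the truth round by round can fail, even for four agents with constant biases.
\end{itemize}

Section \ref{sec:related} reviews related work. Sections \ref{sec:model} to \ref{sec:notation} present the model, motivate the adjustment rule and fix notation. Section \ref{sec:general} proves the general principle, and Section \ref{sec:window} the window. Section \ref{sec:fast} treats the rule without parameters, Section \ref{sec:further} treats further biases, and Section \ref{sec:conclusion} concludes. Two auxiliary proofs are in the appendix.

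\section{Related Work}\label{sec:related}

For independent unbiased agents, Tian, Wang, and Bullo (2023) \cite{TWB} show that an influence network is optimal exactly when social power is proportional to precision. Como, Fagnani, and Proskurnikov (2025) \cite{CFP} prove that best responses in self-confidence reach this optimum. Their agents are unbiased and uncorrelated, and a best response depends on the variances, centralities and self-confidence of the whole population. Almaatouq et al.\ (2020) \cite{Alm} find, in experiments and simulations, that rewiring after feedback improves collective estimates. In a different model of collective prediction, Mann and Helbing (2017) \cite{MH} show that market-like rewards for accuracy reduce diversity, and propose rewarding accurate minorities; see also Hong, Page, and Riolo (2012) \cite{HPR}.

The closest mechanism comes from market selection. Kets, Pennock, Sethi, and Shah (2014) \cite{Kets} show that small bets let traders with different beliefs survive and improve the price; see also Bottazzi and Giachini (2019) \cite{BG}. Dindo and Massari (2020) \cite{DM} let traders mix their own models with the market consensus. They obtain prices that are more accurate than the best trader, and they study the limit of a vanishing weight on one's own model. On the complete network our average belief is such a mixture, and the first-order effect in Example \ref{ex:complete} is the one that operates in those papers. A market, however, supplies a common price. On a general network, agreement has to be proved, and it can fail. The upper edge of our window marks where it does.

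Kearns, Roth, and Ryu (2026) \cite{KRR} study agents on an acyclic network who regress the truth on their own features and their parents' predictions. Bateni et al.\ (2026) \cite{Bateni1,Bateni2} obtain optimal rates and networks in that model, and Collina et al.\ (2025) \cite{Collina} give related online protocols. Their benchmarks are richer than ours, and their agents solve regression or calibration problems, whereas ours only compare the accuracy of neighbors. From this literature we take the outline of Section \ref{sec:general}: lack of improvement forces agreement, and agreement lets one pool the agents' first-order conditions.

The logit rule is the exponentially weighted forecaster of online learning (Cesa-Bianchi and Lugosi (2006) \cite{CBL}). Placing one such learner at every node resembles the method of Even-Dar, Kakade, and Mansour (2009) \cite{EKM} for Markov decision processes, which assumes that all policies mix uniformly fast. We have no such assumption, since learned trust may nearly disconnect the network. Finally, the fragility of DeGroot learning to stubborn agents is studied by Acemoglu, Como, Fagnani, and Ozdaglar (2013) \cite{ACFO}, and a remedy that does not use feedback is given by Amir, Arieli, Ashkenazi-Golan, and Peretz (2025) \cite{Amir}.

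\section{Model}\label{sec:model}

There are $n\ge2$ agents, $[n]=\{1,\dots,n\}$. Agent $i$ observes a set $N_i\subseteq[n]$ that contains herself. The pairs $(i,j)$ with $j\in N_i$ are the \emph{links} of the network $G$, and $d$ is an upper bound on the sizes $|N_i|$. Topic $k=1,2,\dots$ has a truth $\mu_k\in\mathbb R$ and initial beliefs $b_i^k(0)\in\mathbb R$. We write $\xi_i^k=b_i^k(0)-\mu_k$ for the initial errors.

\begin{assumption}\label{ass:bounded}
$|\xi_i^k|\le1$ for all $i$ and $k$.
\end{assumption}

The sequence of topics is otherwise arbitrary, and it need not be random. Within a topic, beliefs evolve by
\begin{equation}\label{eq:degroot}
b_i^k(t+1)=\sum_{j\in N_i}W_{ij}^{(k)}\,b_j^k(t),\qquad t=0,1,2,\dots,
\end{equation}
where the trust matrix $\W^{(k)}$ is row-stochastic and vanishes off the links. Then $\mu_k$ is revealed.

Fix a \emph{horizon} $\tau>0$. The \emph{average belief} of agent $j$, and its error, are
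\[
\bar b_j^k=\frac1{1+\tau}\sum_{t\ge0}\Bigl(\frac{\tau}{1+\tau}\Bigr)^t b_j^k(t),\qquad x_j^k=\bar b_j^k-\mu_k .
\]
All beliefs stay within distance $1$ of the truth, so $|x_j^k|\le1$. Splitting off the term $t=0$ and using \eqref{eq:degroot} gives
\begin{equation}\label{eq:fixed}
(1+\tau)\,x_i^k=\xi_i^k+\tau\sum_jW_{ij}^{(k)}x_j^k .
\end{equation}
The \emph{record} of $j$ after $K$ topics, and the best record that $i$ sees, are
\[
L_j^K=\frac1K\sum_{k=1}^K(x_j^k)^2,\qquad M_i^K=\min_{j\in N_i}L_j^K,
\]
with $L_j^0=0$. The \emph{logit rule} with \emph{selectivity} $\beta>0$ is
\begin{equation}\label{eq:logit}
W_{ij}^{(k)}=\frac{\exp(-\beta L_j^{k-1})}{\sum_{l\in N_i}\exp(-\beta L_l^{k-1})},\qquad j\in N_i .
\end{equation}

Suppose that $G$ is strongly connected and every link has positive weight, as it does under \eqref{eq:logit}. Then $\W^{(k)}$ is primitive and beliefs converge to a consensus. The error of the consensus is
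\begin{equation}\label{eq:consensus}
z^k=\sum_i\pi_i^k\xi_i^k=\sum_i\pi_i^kx_i^k,
\end{equation}
where the vector $\pi^k$ of \emph{social influence} is the stationary distribution of $\W^{(k)}$. The second equality follows by averaging \eqref{eq:fixed} with the weights $\pi_i^k$.

\subsection*{Discussion}

The limits $\tau\to0$ and $\tau\to\infty$ recover the two beliefs that are scored in \cite{Eger}, the initial one and the limiting one. Our rule also differs from the additive rule used there in having an adjustable selectivity, and Theorem \ref{thm:window}(b) shows that high selectivity is needed. The rule asks little of an agent. She keeps a running average and a record for each neighbor, and she never sees the rest of the network.

\section{A justification of the weight adjustment procedure}\label{sec:justification}

It might seem just as natural to score the belief of each round separately and then combine the scores. This cannot work in general.

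\begin{proposition}\label{prop:monotone}
Let $G$ be complete with $n\ge4$, and let all agents use the same row $w^k$ of trust weights on topic $k$. Suppose that $w_j^k\ge w_l^k$ whenever $j$ was at least as close to the truth as $l$ in every round of every earlier topic. If $\xi^k=(\frac12,\dots,\frac12,-1)$ for all $k$, then $z^k\ge\frac12-\frac3{2n}\ge\frac18$ for all $k$, although a fixed convex combination of the initial beliefs is always exactly right.
\end{proposition}

\begin{proof}
Since the rows are equal, all beliefs coincide from round $1$ on. In round $0$, agent $n$ is the farthest from the truth. Hence $w_n^k\le w_j^k$ for all $j$, so $w_n^k\le1/n$ and $z^k=\frac12-\frac32w_n^k\ge\frac12-\frac3{2n}$. Any combination with weight $\frac13$ on agent $n$ has error zero.
\end{proof}

The proposition covers the rule of \cite{Eger} started from uniform weights, for every tolerance, increment and adjustment time. Scoring the average belief has a different effect.

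\begin{example}\label{ex:complete}
On the complete network the logit rule has equal rows, so $x_j=(\xi_j+\tau z)/(1+\tau)$ and
\[
x_j^2=z^2+\frac{2}{\tau}\,z(\xi_j-z)+O(\tau^{-2}).
\]
The only first-order term that depends on $j$ is $2z\xi_j/\tau$. Now $2z\xi_j$ is the derivative of the squared error of the consensus with respect to the influence of $j$. So records rank agents by what they add to the group. In Proposition \ref{prop:monotone}, if the consensus is too high and $\tau$ is large, agent $n$ has the most accurate average belief.
\end{example}

On a general network, this expansion is replaced by an exact identity. Let
\[
v_i^k=\sum_jW_{ij}^{(k)}(x_j^k-x_i^k)^2
\]
denote the disagreement between $i$ and those she trusts.

\begin{lemma}\label{lem:identity}
If \eqref{eq:fixed} holds for agent $i$, then, omitting the index $k$,
\[
\sum_jW_{ij}x_j^2=x_i^2+v_i-\frac2\tau\,x_i(\xi_i-x_i).
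\]
\end{lemma}

\begin{proof}
Expand $x_j^2=x_i^2+(x_j-x_i)^2+2x_i(x_j-x_i)$. By \eqref{eq:fixed}, $\sum_jW_{ij}(x_j-x_i)=-(\xi_i-x_i)/\tau$.
\end{proof}

We also use the standard fact that the logit rule does nearly as well as the best neighbor; see \cite{CBL} and Chernov and Zhdanov (2010) \cite{CZ}. A proof is included in the appendix.

\begin{lemma}\label{lem:regret}
For any numbers $x_j^k\in[-1,1]$ and any $K\ge\beta^3$, the weights \eqref{eq:logit} satisfy
\[
\frac1K\sum_{k=1}^K\sum_jW_{ij}^{(k)}(x_j^k)^2\le M_i^K+\frac{1+\log d}{\beta}.
\]
\end{lemma}

\section{Notation and definitions}\label{sec:notation}

Logarithms are natural. For a sequence $f^1,f^2,\dots$ we write $\av f_K=\frac1K\sum_{k\le K}f^k$. A \emph{group} is a nonempty set $C\subseteq[n]$ that induces a strongly connected subnetwork.

\begin{definition}
The \emph{benchmark} of a group $C$ is
\[
\Opt_K(C)=\min_w\Bigl\langle\Bigl(\sum_{i\in C}w_i\xi_i\Bigr)^2\Bigr\rangle_K,
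\]
where $w$ ranges over probability vectors on $C$. For strongly connected $G$, the \emph{worst-case excess error} of the logit rule is
\[
\Exc(\tau,\beta)=\sup\ \limsup_{K\to\infty}\bigl(\av{z^2}_K-\Opt_K([n])\bigr),
\]
where the supremum is over all sequences of topics that satisfy Assumption \ref{ass:bounded}.
\end{definition}

The sequence with no errors shows that $\Exc\ge0$.

It will turn out that no agent's record can be much worse than her neighbors' records. The next definition measures how unattractive all the links between two camps can nevertheless be made.

\begin{definition}\label{def:theta}
A vector $\lambda\in\mathbb R^n$ is \emph{admissible} for a group $C$ if $\lambda_i\le\lambda_j+1$ whenever $i\in C$ and $j\in N_i$. The \emph{gap} of a link is
\[
\gamma_\lambda(i,j)=\lambda_j-\min_{l\in N_i}\lambda_l .
\]
For $\emptyset\ne A\subsetneq C$, let $\partial A$ be the set of links between $A$ and $C\setminus A$, in either direction. The \emph{echo index} of $C$ is
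\[
\theta(C)=\sup_{\lambda\text{ admissible}}\ \max_{A}\ \min_{(i,j)\in\partial A}\gamma_\lambda(i,j),
\]
with $\theta(C)=0$ if $|C|=1$. For strongly connected $G$ we put $\theta(G)=\theta([n])$.
\end{definition}

\begin{lemma}\label{lem:theta}
\begin{itemize}
\item[(a)] If $\lambda$ is admissible for $C$, every link inside $C$ has gap at most $|C|$. Hence $\theta(C)\le|C|$.
\item[(b)] If all links inside $C$ are mutual, then $\theta(C)\le1$.
\item[(c)] The supremum defining $\theta(G)$ is attained by some $\lambda\in[0,n-1]^n$.
\item[(d)] $\theta(G)$ equals $0$ for the complete network, $\frac12$ for the star with $n\ge3$, $1$ for the path with $n\ge4$, and $\frac{n-2}2$ for the directed cycle.
\end{itemize}
\end{lemma}

The proof is in the appendix.

\section{From the best neighbor to the best combination}\label{sec:general}

In this section the members of a group $C$ update by \eqref{eq:degroot}, with trust weights chosen in any way. Agents outside $C$ need not follow the model. In every round they may announce any beliefs within distance $1$ of the truth, and their average beliefs and records are computed from these announcements. Equation \eqref{eq:fixed} still holds for $i\in C$, and $|x_j^k|\le1$ still holds for all $j$.

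Call $(y^k)$ a \emph{verdict} of $C$ if $\min_{i\in C}x_i^k\le y^k\le\max_{i\in C}x_i^k$ for every $k$. The error of any member's average belief is a verdict. When $C=[n]$, so is the error of the consensus, by \eqref{eq:consensus}.

\begin{theorem}\label{thm:general}
Let $C$ be a group of $m$ agents. Let $r\ge0$, $p>0$, let $K_0\ge1$ be an integer, and put $s=r+\frac1{2\tau}$. Suppose that the following hold for all $i\in C$ and $K\ge K_0$.
\begin{itemize}
\item[(R)] \emph{Low regret:} $\bigl\langle\sum_jW_{ij}x_j^2\bigr\rangle_K\le M_i^K+r$.
\item[(O)] \emph{Openness:} $W_{ij}^{(K+1)}\ge p$ for every $j\in N_i\cap C$ with $L_j^K\le M_i^K+\theta(C)\,s$.
\end{itemize}
Then every verdict $y$ of $C$ satisfies, for all $K\ge K_0$,
\begin{equation}\label{eq:main}
\av{y^2}_K\le\Opt_K(C)+\tau r+6\sqrt{\frac{m^2s}{p}+\frac{4K_0}{K}} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: consequences of low regret.} Let $i\in C$ and $K\ge K_0$. Average Lemma \ref{lem:identity} over the first $K$ topics and apply (R). Since $x(\xi-x)\le\xi^2/4\le1/4$, we obtain
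\begin{equation}\label{eq:key}
(L_i^K-M_i^K)+\av{v_i}_K\ \le\ r+\frac2\tau\av{x_i(\xi_i-x_i)}_K\ \le\ s .
\end{equation}
Both terms on the left are nonnegative, the first because $i\in N_i$. Therefore
\begin{equation}\label{eq:three}
L_i^K\le M_i^K+s,\qquad \av{v_i}_K\le s,\qquad \av{x_i(\xi_i-x_i)}_K\ge-\frac{\tau r}2 .
\end{equation}
The first inequality says that the vector $L^K/s$ is admissible for $C$.

\emph{Step 2: agreement.} Let $\rho^k=\max_{i\in C}x_i^k-\min_{i\in C}x_i^k$, and let $k>K_0$. The vector $L^{k-1}/s$ is admissible. By the definition of $\theta(C)$, every cut $\partial A$ of $C$ therefore contains a link $(i,j)$ with $L_j^{k-1}\le M_i^{k-1}+\theta(C)s$. By (O), this link has weight at least $p$ on topic $k$.

Thus the links of weight at least $p$ connect $C$ when directions are ignored. Join an agent with the largest $x_i^k$ to one with the smallest by a simple path of such links. The path has fewer than $m$ links, and each corresponds to a different term of $\sum_{i\in C}v_i^k$. The Cauchy--Schwarz inequality gives
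\[
(\rho^k)^2\le\frac mp\sum_{i\in C}v_i^k .
\]
For $k\le K_0$ we use $\rho^k\le2$. The second inequality in \eqref{eq:three} now yields
\begin{equation}\label{eq:agree}
\av{\rho^2}_K\le\frac{m^2s}p+\frac{4K_0}K .
\end{equation}

\emph{Step 3: optimality.} For $i\in C$ and every topic,
\[
y(\xi_i-y)-x_i(\xi_i-x_i)=(y-x_i)(\xi_i-y-x_i)\ge-3\rho .
\]
With the third inequality in \eqref{eq:three}, this gives $\av{y(\xi_i-y)}_K\ge-\tau r/2-3\av\rho_K$. For any probability vector $w$ on $C$, convexity gives
\[
\Bigl(\sum_iw_i\xi_i\Bigr)^2\ge y^2+2\sum_iw_i\,y(\xi_i-y).
\]
Averaging over topics and minimizing over $w$, we get $\av{y^2}_K\le\Opt_K(C)+\tau r+6\av\rho_K$. Since $\av\rho_K\le\av{\rho^2}_K^{1/2}$, the bound \eqref{eq:agree} completes the proof.
\end{proof}

\begin{remark}
Condition (R) compares an agent with single neighbors only. The conclusion compares her with all combinations of initial beliefs in the group, including those of agents she never observes. The bound is small when $r\ll1/\tau\ll p$. The first requirement asks for sharp discrimination between neighbors and the second for leniency. The next section determines when the logit rule achieves both.
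\end{remark}

\section{The standard DeGroot model under logit trust}\label{sec:window}

\begin{theorem}\label{thm:window}
Let $G$ be strongly connected, let $\theta=\theta(G)$, and let all agents follow the logit rule. Along any sequence of parameter pairs $(\tau,\beta)$ with $\tau\to\infty$, the following hold.
\begin{itemize}
\item[(a)] If $\beta/\tau\to\infty$ and $\displaystyle\limsup\frac{\theta\beta}{\tau\log\tau}<2$, then $\Exc(\tau,\beta)\to0$.
\item[(b)] If $\beta/\tau$ is bounded, then $\liminf\Exc(\tau,\beta)>0$.
\item[(c)] If $\displaystyle\liminf\frac{\theta\beta}{\tau\log\tau}>2$, then $\liminf\Exc(\tau,\beta)\ge\frac14$.
\end{itemize}
\end{theorem}

We prove the parts in turn. Throughout the section, $\kappa=\beta/\tau$.

\subsection{Inside the window}

\begin{proposition}\label{prop:logit}
Let the members of a group $C$ of $m$ agents follow the logit rule with $\kappa\ge2(1+\log d)$, and let the other agents behave as in Section \ref{sec:general}. Then every verdict $y$ of $C$ satisfies, for $K\ge\beta^3$,
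\[
\av{y^2}_K\le\Opt_K(C)+\frac{1+\log d}{\kappa}+6\sqrt{m^2d\,(ed)^{\theta(C)}\,\frac{e^{\kappa\theta(C)/2}}{\tau}+\frac{4\lceil\beta^3\rceil}{K}} .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:regret}, (R) holds with $r=(1+\log d)/\beta$ and $K_0=\lceil\beta^3\rceil$. Then $s\le1/\tau$ and
\begin{equation}\label{eq:betas}
\beta s=1+\log d+\kappa/2 .
\end{equation}
The logit rule gives
\begin{equation}\label{eq:lower}
W_{ij}^{(K+1)}\ge d^{-1}\exp\bigl(-\beta(L_j^K-M_i^K)\bigr).
\end{equation}
So (O) holds with $p=d^{-1}e^{-\beta s\theta(C)}=d^{-1}(ed)^{-\theta(C)}e^{-\kappa\theta(C)/2}$. Apply Theorem \ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}(a)]
Take $C=[n]$ and $y=z$, and let $K\to\infty$. The hypotheses give $\kappa\to\infty$ and $e^{\kappa\theta/2}/\tau\to0$, so both remaining error terms vanish.
\end{proof}

\subsection{Too little selectivity}

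\begin{proof}[Proof of Theorem \ref{thm:window}(b)]
Let $\kappa\le\kappa_0$, and take $r$ and $K_0$ as above. Step 1 of the proof of Theorem \ref{thm:general} uses only (R). Thus $L^K/s$ is admissible for $K\ge K_0$, and Lemma \ref{lem:theta}(a) gives $L_j^K-M_i^K\le ns$ on every link. By \eqref{eq:betas} and \eqref{eq:lower}, which hold for all $\kappa$, every link has weight at least
\[
p_0=d^{-1}\exp\bigl(-n(1+\log d+\kappa_0/2)\bigr)
\]
on all topics $k>K_0$. Every agent reaches agent $1$ by a walk of exactly $n-1$ links, loops included. Hence $\pi_1^k\ge p_0^{n-1}$.

Now let $\xi^k=(1,0,\dots,0)$ for all $k$. The benchmark is $0$, while $z^k=\pi_1^k$. So $\Exc(\tau,\beta)\ge p_0^{2(n-1)}$, and this bound does not depend on $\tau$.
\end{proof}

\subsection{Too much selectivity}

The idea is to arrange records that make every link between two camps very weak, and then to give the camps errors of opposite signs. Some care is needed because the consensus of two opposed camps could be right by accident. We exclude this by giving one agent almost all the influence.

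\begin{proof}[Proof of Theorem \ref{thm:window}(c)]
The hypothesis implies $\theta>0$ and $\kappa\to\infty$. Fix $\zeta\in(0,\frac14)$ and $\alpha>0$ so small that $\theta'=(1-2\zeta)\theta-\zeta$ satisfies
\begin{equation}\label{eq:zeta}
(1-\zeta)\,\theta'\kappa/2\ge(1+\alpha)\log\tau
\end{equation}
for all large $\tau$. For $\lambda\in\mathbb R^n$, let $\mathbf P(\lambda)$ be the row-stochastic matrix with $P_{ij}$ proportional to $e^{-\kappa\lambda_j/2}$ for $j\in N_i$. Let $\pi(\lambda)$ be its stationary distribution.

\emph{Step 1: the target records.} Let $\lambda^*\in[0,n-1]^n$ and $A$ attain $\theta$, and put $\lambda^\circ=(1-2\zeta)\lambda^*$. Start from an agent $i$ with $\pi_i(\lambda^\circ)\ge1/n$. If $i$ does not minimize $\lambda^\circ$ on $N_i$, move to a neighbor $j$ who does. Then $P_{ij}(\lambda^\circ)\ge1/d$, and so $\pi_j(\lambda^\circ)\ge\pi_i(\lambda^\circ)/d$. Each move strictly lowers $\lambda^\circ$. After fewer than $n$ moves we reach an agent $g$ who minimizes $\lambda^\circ$ on $N_g$ and has $\pi_g(\lambda^\circ)\ge1/(nd^n)$.

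Let $\lambda$ be obtained from $\lambda^\circ$ by lowering the $g$th coordinate by $\zeta$. Any two coordinates of $\lambda$ differ by at most $n$, and
\begin{equation}\label{eq:profile}
h_i:=\lambda_i-\min_{l\in N_i}\lambda_l\in[0,1-\zeta]\quad\text{for all }i,\qquad
\gamma_\lambda(i,j)\ge\theta'\quad\text{for all }(i,j)\in\partial A .
\end{equation}

We claim that $\pi_g(\lambda)\to1$. The mean return time to $g$ is $1/\pi_g$, so
\[
\frac1{\pi_g}-1=\sum_{t\ge1}\ \sum_{i_1,\dots,i_t\ne g}P_{gi_1}P_{i_1i_2}\cdots P_{i_{t-1}i_t}.
\]
In passing from $\lambda^\circ$ to $\lambda$, no entry $P_{ij}$ with $j\ne g$ increases. Since $g$ minimizes $\lambda^\circ$ on $N_g$, each entry $P_{gj}$ with $j\neq g$ is multiplied by at most $de^{-\kappa\zeta/2}$. Hence $1/\pi_g(\lambda)-1\le nd^{n+1}e^{-\kappa\zeta/2}\to0$.

\emph{Step 2: the topics.} Put $a_1=1/(2n)$ and $a_k=1$ for $k\ge2$. Let $\bar a_k$ be the mean of $a_1,\dots,a_k$, with $\bar a_0=0$. Let $\sigma_i^k=-1$ if $i\notin A$ and $k>\lceil1/\zeta\rceil$, and let $\sigma_i^k=1$ otherwise. Define
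\[
x_i^k=\sigma_i^k\sqrt{\frac14+\frac{a_k\lambda_i}{2\tau}},\qquad
\W^{(k)}=\mathbf P(\bar a_{k-1}\lambda),\qquad
\xi^k=x^k+\tau\bigl(x^k-\W^{(k)}x^k\bigr).
\]
We check by induction on $k$ that these initial errors generate exactly these matrices and average errors. The matrix $\W^{(1)}$ has uniform rows, as \eqref{eq:logit} requires. Given $\W^{(k)}$, the vector $x^k$ solves \eqref{eq:fixed}, whose solution is unique. The records are then $L_j^k=\frac14+\bar a_k\lambda_j/(2\tau)$, and \eqref{eq:logit} gives $\W^{(k+1)}=\mathbf P(\bar a_k\lambda)$.

\emph{Step 3: the initial errors are bounded by $1$.} All estimates in this step are uniform in $i$ and $k$. Since $|x_i^k|=\frac12+a_k\lambda_i/(2\tau)+O(\tau^{-2})$, we have
\begin{equation}\label{eq:xi}
\sigma_i^k\xi_i^k=\frac12+\frac{a_k}2\Bigl(\lambda_i-\sum_jW_{ij}^{(k)}\lambda_j\Bigr)
+2\tau\sum_{j:\ \sigma_j^k\ne\sigma_i^k}W_{ij}^{(k)}|x_j^k|+O(\tau^{-1}).
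\end{equation}
Moreover, on every link,
\begin{equation}\label{eq:upper}
W_{ij}^{(k)}\le\exp\bigl(-\kappa\,\bar a_{k-1}\gamma_\lambda(i,j)/2\bigr).
\end{equation}
The third term of \eqref{eq:xi} vanishes unless $k>\lceil1/\zeta\rceil$. In that case $\bar a_{k-1}\ge1-\zeta$, and only links in $\partial A$ contribute. By \eqref{eq:zeta}, \eqref{eq:profile} and \eqref{eq:upper}, each has weight at most $\tau^{-1-\alpha}$. So the third term is $o(1)$.

For $k=1$, the second term is at most $\frac14$ in absolute value. For $k\ge2$ we have $\bar a_{k-1}\ge a_1$. Using \eqref{eq:upper} and $ue^{-cu}\le1/c$, we get
\[
\sum_jW_{ij}^{(k)}\gamma_\lambda(i,j)\le\frac{2d}{\kappa a_1}=o(1),
\]
so the second term equals $h_i/2+o(1)$. In all cases
\[
\tfrac14-o(1)\le\sigma_i^k\xi_i^k\le1-\tfrac\zeta2+o(1).
\]
Thus Assumption \ref{ass:bounded} holds for large $\tau$.

\emph{Step 4: the outcome.} Fix a large $\tau$ and let $k\to\infty$. Then $x^k$ is eventually equal to a vector $x^\infty$, and $\W^{(k)}\to\mathbf P(\lambda)$. So $\xi^k$ converges. By Step 3, its limit is positive on $A$ and negative off $A$. Some convex combination of the limit is zero, and hence $\Opt_K([n])\to0$.

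By \eqref{eq:consensus}, on the other hand, $z^k\to\sum_i\pi_i(\lambda)x_i^\infty$. Since $\pi_g(\lambda)=1-o(1)$, this limit has absolute value $\frac12+o(1)$. Therefore $\Exc(\tau,\beta)\ge\frac14-o(1)$.
\end{proof}

\begin{corollary}\label{cor:all}
Along a sequence with $\tau\to\infty$, we have $\Exc(\tau,\beta)\to0$ on every strongly connected network if and only if $\beta/\tau\to\infty$ and $\beta/(\tau\log\tau)\to0$.
\end{corollary}

\begin{proof}
Sufficiency is part (a). If $\beta/\tau$ has a bounded subsequence, apply (b) to it. If $\beta\ge c\,\tau\log\tau$ along a subsequence for some $c>0$, apply (c) to a directed cycle with $c(n-2)>4$, using Lemma \ref{lem:theta}(d).
\end{proof}

\begin{example}
The upper edge of the window lies at $\beta=4\tau\log\tau$ for a star with $n\ge3$, at $2\tau\log\tau$ for a path with $n\ge4$, and at $\frac4{n-2}\tau\log\tau$ for a directed cycle with $n\geq3$. The complete network has no upper edge. By Lemma \ref{lem:theta}(b), no connected undirected network has its edge below $2\tau\log\tau$, whatever its size.
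\end{example}

\section{A rule without parameters}\label{sec:fast}

A single selectivity has to serve both (R) and (O), which is why the window is narrow. Two selectivities remove the conflict. For $\tau\ge1$, write $\W_\beta$ for the weights \eqref{eq:logit}. The \emph{mixed rule} is
\[
\W=(1-\tau^{-1/2})\,\W_{\tau^{5/4}}+\tau^{-1/2}\,\W_{\tau^{3/4}} .
\]
The \emph{restarting rule} divides the topics into consecutive epochs $\nu=1,2,\dots$ of length $2^\nu$. In epoch $\nu$ it starts with fresh records and uses the mixed rule with $\tau=2^{\nu/6}$.

\begin{theorem}\label{thm:fast}
Let $C$ be a group of $m$ agents, let the other agents behave as in Section \ref{sec:general}, and let $y$ be a verdict of $C$.
\begin{itemize}
\item[(a)] If the members of $C$ follow the mixed rule, then $\av{y^2}_K\le\Opt_K(C)+16\,m\sqrt d\,\tau^{-1/4}$ for all $K\ge\tau^5$.
\item[(b)] If they follow the restarting rule, then $\av{y^2}_K\le\Opt_K(C)+O\bigl(m\sqrt d\,K^{-1/24}\bigr)$ for all $K\ge1$, with an absolute implied constant.
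\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $q=\tau^{1/4}$. Since $y^2\le1$, we may assume that $q>16m\sqrt d$. Apply Lemma \ref{lem:regret} to both components of the rule, with $K_0=\lceil q^{15}\rceil$. As $1+\log d\le2\sqrt d$, condition (R) holds with $r=4\sqrt d\,q^{-5}$. Then $\tau r=4\sqrt d/q\le\frac14$, and so $s\le q^{-4}$.

By Lemma \ref{lem:theta}(a), $q^3\theta(C)s\le m/q\le1$. Applying \eqref{eq:lower} to the second component gives (O) with $p=q^{-2}/(ed)$. For $K\ge q^{20}$ we have $4K_0/K\le8q^{-5}\le q^{-2}$. The error terms in \eqref{eq:main} thus total at most
\[
\frac{4\sqrt d+6\sqrt{edm^2+1}}{q}\le\frac{16m\sqrt d}q .
\]

(b) Fix a probability vector $w$ on $C$. Consider epoch $\nu$, or an initial part of it. There the total squared error of $y$ exceeds that of $w$ by at most $16m\sqrt d\,2^{23\nu/24}$. This follows from (a) if the part contains at least $2^{5\nu/6}$ topics, and from $y^2\le1$ otherwise. Sum over $\nu\le\log_2(K+1)$ and divide by $K$.
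\end{proof}

We now return to random initial beliefs.

\begin{corollary}\label{cor:iid}
Let $G$ be strongly connected, and let all agents follow the restarting rule. Suppose that the vectors $\xi^k\in[-1,1]^n$ are i.i.d.\ across topics. Put $\Sigma=\Exp[\xi\xi^\intercal]$ and $F(w)=w^\intercal\Sigma w$, and let $w^*$ minimize $F$ over probability vectors. Then, almost surely,
\[
\av{z^2}_K\to F(w^*)\qquad\text{and}\qquad\bigl\langle(\pi-w^*)^\intercal\Sigma\,(\pi-w^*)\bigr\rangle_K\to0 .
\]
\end{corollary}

\begin{proof}
The vector $\pi^k$ depends only on earlier topics. So the terms $(z^k)^2-F(\pi^k)$ are bounded martingale differences, and their averages tend to zero almost surely. By the law of large numbers, $\limsup\Opt_K([n])\le F(w^*)$. Theorem \ref{thm:fast}(b) now gives $\limsup\av{F(\pi)}_K\le F(w^*)$. The first-order condition for $w^*$ gives
\[
F(\pi^k)-F(w^*)\ge(\pi^k-w^*)^\intercal\Sigma\,(\pi^k-w^*)\ge0,
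\]
and both claims follow.
\end{proof}

\begin{remark}
In this setting, no rule that fixes the trust matrix before the topic is drawn can have expected squared error below $F(w^*)$. Under the restarting rule, the long-run error of a growing, strongly connected society tends to zero if and only if $F(w^*)$ does. No condition on the balance of the network is needed.
\end{remark}

\begin{example}
Let errors be independent across agents. If all agents are unbiased with variances $\sigma_i^2>0$, then $w_i^*\propto1/\sigma_i^2$. These are the weights of the rational agent in \cite[Section 4]{Eger}, and social influence approaches them in time-averaged mean square.

Suppose instead that some set of $m$ agents has nonnegative biases and some set of $m$ agents has nonpositive biases. The two sets may overlap. A suitable mixture of their uniform distributions is unbiased and has all weights at most $1/m$. Hence $F(w^*)\le1/m$. In particular, $m$ unbiased agents suffice for this error, however many biased agents surround them. Under the rule of \cite[Section 6.2]{Eger}, a large biased majority draws the consensus toward its own bias.
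\end{example}

\section{Further biases}\label{sec:further}

\begin{remark}[Misleading agents]
The agents outside $C$ in Theorems \ref{thm:general} and \ref{thm:fast} may be stubborn, oppose an out-group, or know the truth and lie about it. The members of $C$ need not know who they are, and their number enters the bounds only through $d$. This addresses, for average beliefs, the question about strategic agents in the conclusion of \cite{Eger}. It does not protect limiting beliefs, which a single stubborn agent with positive weight can capture.
\end{remark}

\begin{remark}[Large networks]
Let $G$ be connected and undirected, and let all agents be independent and unbiased and follow the restarting rule. Each agent $i$ belongs to a group of each size $m\le n$. Theorem \ref{thm:fast}(b) gives
\[
\Exp\av{x_i^2}_K\le\frac1m+O\bigl(m\sqrt d\,K^{-1/24}\bigr).
\]
For bounded degrees, the number of topics needed to reach a given accuracy therefore does not grow with $n$.
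\end{remark}

\begin{remark}[Anchoring]
Equation \eqref{eq:fixed} also describes the \emph{limiting} beliefs of agents who keep weight $1/(1+\tau)$ on their initial beliefs in every round, as in Friedkin and Johnsen (1990) \cite{FJ}. Theorem \ref{thm:general} uses nothing else about the discussion. So the upper bounds apply to slightly anchored agents who judge one another by their final beliefs. In Theorem \ref{thm:general} the agents may have different parameters $\tau_i$: use the smallest in $s$ and the largest in the term $\tau r$.
\end{remark}

\begin{remark}[Conformity, and networks without self-trust]
The equilibrium statements in the conformity game of Buechel, Hellmann, and Kl\"o{\ss}ner (2015) \cite{BHK} and \cite[Section 8]{Eger} also satisfy \eqref{eq:fixed}, with conformity parameter $\tau/(1+\tau)$ and reference weights $\W$. In that game $i\notin N_i$.

For $C=[n]$ our argument covers this case too. Inequality \eqref{eq:key} still holds, so $L^K/s$ is admissible. This gives $L_i^K-M_i^K\ge-(n-1)s$, and hence $\av{v_i}_K\le ns$. If $w$ is stationary for some row-stochastic matrix supported on $G$, then $\sum_iw_i(L_i^K-M_i^K)\ge0$. By \eqref{eq:key}, $\sum_iw_i\av{x_i(\xi_i-x_i)}_K\ge-\tau r/2$. Steps 2 and 3 then give \eqref{eq:main} with $n^3$ in place of $m^2$, and with the benchmark restricted to such $w$. These $w$ are all the influence vectors that a designer could produce on $G$.
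\end{remark}

\section{Conclusion}\label{sec:conclusion}

Bias need not defeat a crowd that learns whom to trust from past performance. If agents compare their neighbors' average beliefs with the truth, and are selective to the right degree, then a strongly connected crowd becomes as accurate as the best fixed averaging of its initial beliefs. With too little selectivity, poor sources keep their influence. With too much, camps can stop hearing each other, and the echo index gives the point at which this becomes possible.

The results have limits. They concern squared error and bounded beliefs, and the constant $2$ in Theorem \ref{thm:window} refers to the normalization in Assumption \ref{ass:bounded}. The benchmark is a convex combination, so a bias shared by everybody remains. The failures in Theorem \ref{thm:window} are worst-case statements, and a particular environment may tolerate a wider range of $\beta$. We have not settled the boundary case $\theta\beta\sim2\tau\log\tau$, and we do not claim that the exponents in Theorem \ref{thm:fast} are optimal. It would also be interesting to know whether the results survive when homophily changes the weights during a discussion, since \eqref{eq:fixed} then fails.

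\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
Let $S_j^k=kL_j^k$. Put $\eta_1=\beta$ and $\eta_k=\beta/(k-1)$ for $k\ge2$. The sequence $\eta_k$ is nonincreasing, and $W_{ij}^{(k)}$ is proportional to $\exp(-\eta_kS_j^{k-1})$. Define
\[
\Phi_k(\eta)=-\frac1\eta\log\Bigl(\frac1{|N_i|}\sum_{j\in N_i}e^{-\eta S_j^k}\Bigr).
\]
Then $\Phi_0=0$, and $\Phi_k$ is nonincreasing in $\eta$ by the power mean inequality. Hoeffding's lemma for a variable with values in $[0,1]$ gives
\[
\sum_jW_{ij}^{(k)}(x_j^k)^2\le\Phi_k(\eta_k)-\Phi_{k-1}(\eta_k)+\frac{\eta_k}8 .
\]
For $k\ge2$ we have $\Phi_{k-1}(\eta_k)\ge\Phi_{k-1}(\eta_{k-1})$. The sum over $k\le K$ is therefore at most $\Phi_K(\eta_K)+\frac18\sum_{k\le K}\eta_k$. Moreover,
\[
\Phi_K(\eta_K)\le KM_i^K+\frac{K\log d}\beta,\qquad\sum_{k\le K}\eta_k\le\beta(2+\log K)\le3\beta K^{1/3}.
\]
Divide by $K$, and note that $\beta K^{-2/3}\le1/\beta$ when $K\ge\beta^3$.
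\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
(a) Let $(i,j)$ be a link inside $C$. A path from $j$ to $i$ in $C$ gives $\lambda_j\le\lambda_i+|C|-1$. Also $\lambda_i\le\min_{l\in N_i}\lambda_l+1$.

(b) Orient any link of $\partial A$ so that $\lambda_j\le\lambda_i$. Its gap is then at most $1$.

(c) Adding a constant to $\lambda$ changes nothing. The admissible vectors with minimum $0$ form a compact subset of $[0,n-1]^n$, and gaps are continuous in $\lambda$.

(d) In the complete network, an agent who minimizes $\lambda$ is observed across every cut, with gap $0$.

In the star, every cut separates the center $c$ from some leaf $j$. If $\gamma_\lambda(j,c)>0$, then
\[
\gamma_\lambda(j,c)+\gamma_\lambda(c,j)=\lambda_c-\min_l\lambda_l\le1 .
\]
So $\theta\le\frac12$. Equality holds for $A=\{j\}$, $\lambda_c=1$, $\lambda_j=\frac12$, and $\lambda=0$ elsewhere.

In the path, take $\lambda=(0,1,1,0,\dots,0)$ and $A=\{1,2\}$, and use (b).

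In the directed cycle, $N_i=\{i,i+1\}$ modulo $n$. The increments $\lambda_{i+1}-\lambda_i$ sum to zero, and admissibility says that each is at least $-1$. The gap of $(i,i+1)$ is the positive part of its increment. Every cut contains at least two links, so $2\theta\le n-2$. For equality, let two increments be $\frac{n-2}2$ and the others $-1$, and cut at those two links.
\end{proof}

\end{document}
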